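\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tF}{\widetilde F}
\newcommand{\tL}{\widetilde L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Memoryless Anonymous Coordinate-Free Consensus in Non-Split Networks: Faster Contraction and the High-Dimensional Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asymptotic agreement on $d$-dimensional inputs in non-split dynamic networks. All our results concern deterministic algorithms that are memoryless, anonymous and coordinate-free. For this class, Aab, Melnyk and Schmid (2026) proved that BallMidpoint has contraction rate at most $\sqrt{2d/(3d+1)}=\sqrt{2/3}-\Theta(1/d)$. Their best lower bound for finite networks is $2/3$.

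We improve the upper bound in two ways. First, we obtain the rate $\sqrt{\frac{d}{d+1}\cdot\frac{2d}{3d+1}}$, which is below the previous bounds for this class in every dimension $d\ge2$. Second, an amortized analysis of another algorithm gives the rate $\sqrt{2/3}-c\,d^{-0.34}$ for large $d$, where $c>0$ is an absolute constant. In high dimensions this is smaller than the contraction that any algorithm of the class can guarantee in a single round. We do not bound the local computation time.

We also show that the constant $\sqrt{2/3}$ is optimal. For every $\eps>0$, in all sufficiently high dimensions, one instance with finitely many nodes forces a contraction rate of at least $\sqrt{2/3}-\eps$ on every algorithm of the class.
\end{abstract}

\section{Introduction}

Asymptotic agreement asks the nodes of a network to move their vectors toward one common point in the convex hull of the inputs. In a dynamic network an adversary picks the communication graph of each round. A central case is the \emph{non-split} model, where any two nodes hear from a common node in every round. The speed of an algorithm is measured by its contraction rate, the long-run factor by which the set of states shrinks per round.

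Simple agents, such as robots that only observe positions, may have no memory, no identifiers and no shared coordinate system. Write $\rho^*(d)$ for the optimal contraction rate of deterministic algorithms under these three restrictions in dimension $d$. Aab, Melnyk and Schmid~\cite{AMS} analyzed BallMidpoint, in which a node moves to the center of the smallest ball around the points it has received. Their main theorem gives
\[
\rho^*(d)\le\sqrt{\frac{2d}{3d+1}} .
\]
They also showed that a single round can shrink the radius by a factor no better than $\sqrt{(2d-2)/(3d+7)}$, whatever the algorithm. That construction could not be iterated. For the long-run rate they obtained $\rho^*(d)\ge2/3$ for $d\ge8$, and $\sqrt{d/(2(d+1))}$ when infinitely many nodes are allowed. They suggested amortized analysis as a way to close the gap.

This paper shows that amortization does lead below the one-round barrier, and that it cannot change the limit $\sqrt{2/3}$.

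\paragraph{Our contribution.}
All results are in the model of~\cite{AMS}: finite non-split networks and deterministic, memoryless, anonymous, coordinate-free algorithms.
\begin{itemize}
\item For every $d$ we give an algorithm that shrinks the diameter by a factor of at most $\sqrt{\frac d{d+1}\cdot\frac{2d}{3d+1}}$ in each round. For $d=2,3$ the factor is smaller still (Theorem~\ref{thm:explicit} and Table~\ref{tab}).
\item For large $d$ we give an algorithm with contraction rate at most $\sqrt{2/3}-c\,d^{-0.34}$ (Theorem~\ref{thm:amortized}). By the one-round lower bound of~\cite{AMS}, a round-by-round analysis of the radius can gain only $O(1/d)$.
\item We prove that $\rho^*(d)\to\sqrt{2/3}$ as $d\to\infty$ (Theorem~\ref{thm:lower}). The lower bound uses finitely many nodes and infinitely many rounds.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$d$ & 2 & 3 & 4 & 8 & 16\\\hline
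previous bound~\cite{CFN16,AMS} & 0.667 & 0.750 & 0.785 & 0.800 & 0.809\\
Theorem~\ref{thm:explicit} & 0.593 & 0.655 & 0.702 & 0.755 & 0.784
\end{tabular}
\caption{Upper bounds on $\rho^*(d)$, rounded up.}\label{tab}
\end{table}

\paragraph{Paper outline.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. The two upper bounds are proved in Sections~\ref{sec:explicit} and~\ref{sec:amortized}, and the lower bound in Section~\ref{sec:lower}. The three proofs can be read independently.

\section{Related Work}\label{sec:related}

\paragraph{Asymptotic and approximate agreement.}
Approximate agreement goes back to Dolev et al.~\cite{DLPSW}, and its multidimensional form to Mendes, Herlihy, Vaidya and Garg~\cite{MHVG}. Melnyk~\cite{Mel} introduced BallMidpoint for fully connected Byzantine systems. There the relevant convex sets of all correct nodes share a point, and the rate is $\sqrt{1/2}$. Milentijevi\'c and Schmid~\cite{MS} study contraction under a relaxed validity condition.

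\paragraph{Dynamic networks and contractions.}
Charron-Bost, F\"ugger and Nowak~\cite{CFN15} characterized the dynamic networks in which asymptotic agreement is solvable, by a reduction to the non-split case. Their Centroid algorithm~\cite{CFN16} has rate at most $d/(d+1)$, which was the best bound in our class for $d=2,3$. With a shared coordinate system, rate $1/2$ is possible in the plane~\cite{CFN16}. The first dimension-free rate, $\sqrt{7/8}$, is due to F\"ugger and Nowak~\cite{FN}.

\paragraph{Lower bounds on contractions.}
F\"ugger, Nowak and Schwarz~\cite{FNS} proved the lower bound $1/2$ for unrestricted algorithms with at least three nodes. Our lower bound takes three ideas from~\cite{AMS}: symmetric views force the output, a self-similar configuration gives an infinite execution, and a slow round comes from views that meet near the midpoints of their centers. What we add is a way to restore the initial configuration after many slow rounds, at a cost independent of their number.

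\paragraph{Tools.}
For $d\le3$ we use the classical Steiner point~\cite{Sch}, which has also served as a stable selector in convex body chasing~\cite{BKLLS}. Our amortized analysis measures a distribution by its correlation with Gaussian-like martingales, in the spirit of Eldan's stochastic methods~\cite{Eld}. It combines different scales by a weighted integral, as in real interpolation.

\section{Model and Definitions}\label{sec:model}

\paragraph{Adversary and execution.}
There are finitely many nodes, each with a state in $\R^d$. In every round the adversary assigns to each node a set of in-neighbors that includes the node itself. The \emph{non-split} condition says that these sets intersect pairwise. The \emph{view} of a node is the multiset $M$ of states of its in-neighbors, and its next state is $f(M)$.

\begin{definition}[Rule]
A \emph{rule} is a map $f$ from finite nonempty multisets in $\R^d$ to $\R^d$ that commutes with translations, scalings and orthogonal maps.
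\end{definition}

Rules are exactly the deterministic, memoryless, anonymous, coordinate-free algorithms of~\cite{AMS}. The rules we design ignore multiplicities. Our lower bound covers all rules.

\paragraph{Asymptotic agreement and contraction.}
A rule solves \emph{asymptotic agreement} if in every instance all states converge to the same point of the convex hull of the inputs. Let $\rad S$ be the radius of the smallest ball containing $S$, and let $S_t$ be the set of states after round $t$.

\begin{definition}[Contraction rate]
The contraction rate of an instance is $\limsup_{t\to\infty}(\rad S_t/\rad S_0)^{1/t}$, or $0$ if all inputs coincide. The contraction rate of a rule is the supremum over all instances. The infimum over all rules that solve asymptotic agreement is $\rho^*(d)$.
\end{definition}

Replacing the radius by the diameter does not change the rate. A rule with rate below $1$ and with $f(M)\in\conv M$ for all $M$ solves asymptotic agreement, since the sets $\conv S_t$ are nested and shrink to a point.

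For a random vector $X$ we write $\Var X=\E|X-\E X|^2$. The center of the smallest ball around a finite set $M$ is a convex combination of the points of $M$ on its boundary. This gives the standard identity
\begin{equation}\label{eq:radvar}
(\rad M)^2=\max\{\Var U: U\text{ a random point of }M\}.
\end{equation}

\section{Asymptotic Agreement Algorithms}

\subsection{A better contraction in every dimension \texorpdfstring{}{}$d\ge2$}\label{sec:explicit}

\begin{theorem}\label{thm:explicit}
For every $d\ge1$ there is a rule that solves asymptotic agreement in non-split networks and satisfies
\[
\diam S_t\le\sqrt{\frac d{d+1}\cdot\frac{2d}{3d+1}}\;\diam S_{t-1}
\]
in every round. The factor can be replaced by $\sqrt{1/4+1/\pi^2}$ for $d=2$ and by $(3+\sqrt5)/8$ for $d=3$.
\end{theorem}

We begin with $d\ge4$. Put $a=\frac{d+1}{2d}$ and $\gamma=\frac{d-1}{4(d+1)}$. For $p\in M$, let $G_p$ be the set of all $z\in\conv M$ for which some random point $U$ of $M$ satisfies
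\begin{equation}\label{eq:good}
|\E U+ap-(1+a)z|\le\sqrt{\gamma\Var U}.
\end{equation}
The left side is jointly convex in $z$ and the law of $U$, and the right side is concave in that law. Hence $G_p$ is compact and convex.

\begin{lemma}\label{lem:helly}
For $d\ge4$, the sets $G_p$, $p\in M$, have a common point.
\end{lemma}

\begin{proof}
By Helly's theorem it suffices to consider $d+1$ points $p_0,\dots,p_d\in M$, possibly with repetitions. For a probability vector $\lambda$ put $z(\lambda)=\sum_i\lambda_ip_i$, and let $\Delta_i=\{\lambda:z(\lambda)\in G_{p_i}\}$. By the Knaster--Kuratowski--Mazurkiewicz lemma, these closed sets have a common point if every $\lambda$ lies in some $\Delta_i$ with $\lambda_i>0$. Fix $\lambda$, and translate so that $z(\lambda)=0$.

Let $\nu=\frac a{1+a}=\frac{d+1}{3d+1}$. If $\lambda_i\ge\nu$, then $(1+a)\lambda-ae_i$ is a probability vector for which the left side of~\eqref{eq:good} vanishes. So assume that all $\lambda_i<\nu$.

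Put $V=\sum_j\lambda_j|p_j|^2$. Let $U_i$ be $p_j$ with $j$ drawn from $\lambda$ conditioned on $j\ne i$. Then
\[
\E U_i=-\frac{\lambda_ip_i}{1-\lambda_i},\qquad
\Var U_i=\frac{(1-\lambda_i)V-\lambda_i|p_i|^2}{(1-\lambda_i)^2}.
\]
For $\lambda_i>0$, inequality~\eqref{eq:good} with $U=U_i$ and $p=p_i$ is therefore equivalent to
\[
\lambda_i|p_i|^2\le\phi(\lambda_i)V,\qquad\text{where }
\phi(x)=\frac{\gamma x(1-x)}{(a-(1+a)x)^2+\gamma x}.
\]
The left sides sum to $V$, and $\phi(0)=0$. So it is enough to show $\sum_i\phi(\lambda_i)\ge1$.

The tangent to $\phi$ at $x_0=1/(d+1)$ is $\ell(x)=x_0+(1+\frac4d+\frac2{d^2})(x-x_0)$. The denominator of $\phi$ is positive on $[0,\nu]$. Its product with $\phi-\ell$ is a cubic, which equals $(x-x_0)^2$ times an affine function. That affine function is positive at both ends of $[0,\nu]$, because $\ell(0)<0$ and
\[
\phi(\nu)-\ell(\nu)=1-\nu-\ell(\nu)=\frac{(d-1)(d-3-2/d)}{(d+1)(3d+1)}>0 .
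\]
Thus $\phi\ge\ell$ on $[0,\nu]$, and $\sum_i\phi(\lambda_i)\ge\sum_i\ell(\lambda_i)=1$.
\end{proof}

\begin{definition}[HellyPoint]
For $d\ge4$, the rule \emph{HellyPoint} maps $M$ to the center of the smallest ball around $\bigcap_{p\in M}G_p$.
\end{definition}

The intersection is compact and convex, so it contains this center. Condition~\eqref{eq:good} is invariant under similarities, so HellyPoint is a rule.

For $d=2,3$ we use the Steiner point $s(K)=d\,\E[h_K(\xi)\xi]$ of $K=\conv M$. Here $h_K$ is the support function and $\xi$ is uniform on the unit sphere. The Steiner point lies in $K$, commutes with similarities, and satisfies $s(K+K')=s(K)+s(K')$~\cite{Sch}.

\begin{lemma}\label{lem:steiner}
Let $K$ be a compact convex subset of the unit ball with $0\in K$. Then $|s(K)|\le\sqrt{1/4+1/\pi^2}$ if $d=2$, and $|s(K)|\le(3+\sqrt5)/8$ if $d=3$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$. Then $\ip{s(K)}e$ is an average, over unit vectors $e'\perp e$, of
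\[
I=\int_0^\pi h(\varphi)w(\varphi)\,d\varphi,\qquad h(\varphi)=h_K(e\cos\varphi+e'\sin\varphi)\in[0,1].
\]
The weight is $w=\frac2\pi\cos\varphi$ for $d=2$ and $w=\frac34\sin2\varphi$ for $d=3$. Take $\alpha=\arctan(2/\pi)$ and $\alpha=\frac12\arctan2$, respectively. In both cases $\int_\alpha^{\alpha+\pi/2}\sin(\varphi-\alpha)w\,d\varphi=0$.

Choose $b$ so that $\ell(\varphi)=h(\alpha)\cos(\varphi-\alpha)+b\sin(\varphi-\alpha)$ agrees with $h$ at $\pi/2$. Since $h_K$ is sublinear, $h\le\ell$ on $[\alpha,\pi/2]$, where $w\ge0$, and $h\ge\ell$ on $[\pi/2,\alpha+\pi/2]$, where $w\le0$. Hence
\[
I\le\int_0^\alpha w\,d\varphi+h(\alpha)\int_\alpha^{\alpha+\pi/2}\cos(\varphi-\alpha)w\,d\varphi .
\]
The last integral is positive, so we may replace $h(\alpha)$ by $1$. The bound becomes $\frac12\cos\alpha+\frac1\pi\sin\alpha$ for $d=2$ and $\frac38+\frac18\cos2\alpha+\frac14\sin2\alpha$ for $d=3$. These are the stated values.
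\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $M,M'$ be two views of one round, let $p\in M\cap M'$, and put $D=\diam(M\cup M')$. For $d=1$, the midpoints of the two views are at most $D/2$ apart. For $d=2,3$, the set $K=\conv M-\conv M'$ contains $0$ and lies in the ball of radius $D$ about $0$. Since $s(K)=s(\conv M)-s(\conv M')$, Lemma~\ref{lem:steiner} gives the two special factors, and these are below the general one.

For $d\ge4$, let $z,z'$ be the outputs of HellyPoint. Let $U,U'$ be independent random points of $M,M'$ that witness~\eqref{eq:good} for $p$. The term $ap$ cancels, and the Cauchy--Schwarz inequality gives
\begin{align*}
(1+a)|z-z'|&\le|\E U-\E U'|+\sqrt{\gamma\Var U}+\sqrt{\gamma\Var U'}\\
&\le\sqrt{1+2\gamma}\,\sqrt{\E|U-U'|^2}\le\sqrt{1+2\gamma}\,D .
\end{align*}
Finally, $(1+2\gamma)/(1+a)^2=\frac{2d^2}{(d+1)(3d+1)}$.
\end{proof}

\subsection{An amortized bound below the one-round barrier}\label{sec:amortized}

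\begin{theorem}\label{thm:amortized}
Let $q\in(1,2)$ satisfy $1+2^{-q}>(3/2)^{q/2}$. There are $c>0$ and $d_0$, depending only on $q$, such that for every $d\ge d_0$ some rule solves asymptotic agreement in non-split networks with contraction rate at most
\[
\sqrt{2/3}-c\,d^{-(2/q-1)} .
\]
\end{theorem}

For $q=100/67$ we have $1+2^{-q}>1.355>(3/2)^{q/2}$, and the exponent is $0.34$.

We first describe the idea. By~\eqref{eq:radvar}, BallMidpoint outputs the mean of a distribution of maximal variance on the view. We add to the variance a small bonus, homogeneous of degree $q$, for distributions with much high-dimensional structure. In a round that contracts only by about $\sqrt{2/3}$, the views must meet near the midpoints of their outputs. A typical view then contains an approximate half-size copy of the new configuration. Going back one round thus multiplies the bonus of the configuration by about $1+2^{-q}$, whereas rescaling accounts for only $(3/2)^{q/2}$. The difference is our gain.

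Fix $\kappa\in(0,1/7)$ with
\begin{equation}\label{eq:kappa}
(1-7\kappa)(1+2^{-q})>(1+2\kappa)(3/2)^{q/2}.
\end{equation}
The letter $C$ denotes constants that depend only on $q$ and $\kappa$.

A \emph{$\tau$-test} is a continuous martingale $(Z_t)_{0\le t\le1}$ in $\R^d$, on any filtered probability space, with $Z_0=0$ and quadratic covariation matrix $[Z]_1\preceq\tau^2I$ almost surely. For a finitely supported random vector $X$ define
\begin{align*}
L_\tau(X)&=\sup\E\bigl[2\ip X{Z_1}-|Z_1|^2\bigr],&F(X)&=\int_0^\infty L_\tau(X)\,\tau^{q-3}d\tau,\\
\tL_\tau(X)&=\min_{0\preceq Q\preceq I}\bigl[L_\tau((I-Q)X)+\kappa\tau^2\tr Q\bigr],&\tF(X)&=\int_0^\infty\tL_\tau(X)\,\tau^{q-3}d\tau .
\end{align*}
The supremum is over all $\tau$-tests and all their couplings with $X$, and we call the expectation the \emph{value} of the test. The minimum over $Q$ discounts structure that lives in few dimensions.

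We record some immediate properties. All four quantities depend only on the law of $X$ and are invariant under isometries. They are concave in the law, since tests can be mixed by a random choice at time $0$. Rescaling the tests shows that $F$ and $\tF$ are homogeneous of degree $q$. Since $\E|Z_1|^2\le\tau^2d$,
\[
|L_\tau(X)-L_\tau(X')|\le2\tau\sqrt{d\,\E|X-X'|^2},\qquad 0\le\tL_\tau(X)\le L_\tau(X)\le m_\tau(\Var X),
\]
where $m_\tau(v)=\min(v,2\tau\sqrt{dv})$. Direct integration gives
\begin{equation}\label{eq:int}
\int_0^\infty m_\tau(v)\,\tau^{q-3}d\tau=C\,\Xi(v),\qquad\text{where }\Xi(v)=d^{1-q/2}v^{q/2}.
\end{equation}
Thus $0\le\tF(X)\le F(X)\le C\,\Xi(\Var X)$. By dominated convergence, $F$ and $\tF$ are continuous on the set of laws on a given finite set.

\begin{definition}[MartingalePoint]
Let $\theta=\theta_0d^{1-2/q}$, where $\theta_0\in(0,1]$ is a constant chosen below. For a view $M$ of radius $r$, let $U$ be a random point of $M$ that maximizes
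\[
\Var U+\theta r^{2-q}\tF(U).
\]
The rule \emph{MartingalePoint} outputs $\E U$. The square root of the maximum is the \emph{score} of $M$.
\end{definition}

\begin{lemma}\label{lem:score}
The output $x=\E U$ does not depend on the choice of maximizer. If $s$ is the score, then every random point $P$ of $M$ satisfies
\[
s^2\ge\E|P-x|^2+\theta r^{2-q}\tF(P).
\]
\end{lemma}

\begin{proof}
Mix the laws of $U$ and $P$ with weights $1-u$ and $u$. The mixture has variance $(1-u)\Var U+u\E|P-x|^2-u^2|\E P-x|^2$. Use the concavity of $\tF$ and let $u\downarrow0$ to get the inequality. If $P$ is another maximizer, it yields $|\E P-x|^2\le0$.
\end{proof}

The objective is homogeneous of degree $2$ and invariant under isometries. So MartingalePoint is a rule, with outputs in $\conv M$. The next three lemmas collect what we need about $F$ and $\tF$.

\begin{lemma}\label{lem:basic}
\textup{(a)} If $\E X=0$, $|X|\le2$ and $\Var X\ge1/2$, then $F(X)\ge c_0$ for a constant $c_0=c_0(q)>0$.

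\textup{(b)} For jointly distributed $X$ and $e$, we have $\tF(X+e)\ge(1-2\kappa)\tF(X)-C\,\Xi(\E|e|^2)$.
\end{lemma}

\begin{proof}
(a) Realize $X$ as a function of a Brownian motion at time $1$. Let $X_t$ be its continuous martingale of conditional expectations, and let $N_t=\tr[X]_t$. Then $\E N_1=\Var X$ and $\E[N_1-N_t\mid\mathcal F_t]\le4$, so
\[
\E N_1^2=2\E\int_0^1(N_1-N_t)\,dN_t\le8\E N_1 .
\]
Stopping $X_t$ when $N_t$ reaches $\tau^2$ gives a $\tau$-test. For $\tau\ge2$ its value is $\E\min(N_1,\tau^2)\ge\E N_1-\E N_1^2/(4\tau^2)\ge1/4$.

(b) The map $X\mapsto L_\tau(X)$ is convex on jointly distributed random vectors. Indeed, a test coupled with a convex combination can be coupled with both summands by gluing. Write $(1-\kappa)X=(1-\kappa)(X+e)+\kappa e'$ with $e'=-(1-\kappa)e/\kappa$. Apply $I-Q$, use convexity, and minimize over $Q$. This gives
\[
\tL_\tau((1-\kappa)X)\le\tL_\tau(X+e)+m_\tau(\E|e|^2/\kappa^2).
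\]
Now integrate, using~\eqref{eq:int} and $(1-\kappa)^q\ge1-2\kappa$.
\end{proof}

\begin{lemma}\label{lem:super}
For each value $x$ of $X$, let $U_x$ be a finitely supported random vector with mean $x$. Let $X'$ have the law of $U_x$ conditionally on $X=x$. Then
\[
F(X')\ge(1-\kappa)F(X)+\sum_x\Pr[X=x]\,\tF(U_x).
\]
\end{lemma}

\begin{proof}
Take a $\tau$-test $Z$ for $X$ with value $V$ close to $L_\tau(X)$. After replacing $Z$ by its best multiple $uZ$, $u\in[0,1]$, we have $\E|Z_1|^2\le V$. Put $Q=[Z]_1/\tau^2$, so that $\tau^2\E\tr Q\le V$.

Conditionally on $X=x$ and on $Z$, draw $X'$ together with a nearly optimal $\tau$-test $Z'$ for $(I-Q)U_x$. By continuity in $Q$ finitely many tests suffice, so this choice can be made measurably. Run $Z$, then reveal $X$, then run $(I-Q)Z'$. After a linear change of time this is a $\tau$-test, because $Q+(I-Q)^2\preceq I$. Given $X$ and $Z$, the means of $X'$ and $Z'_1$ are $X$ and $0$. The value of the new test for $X'$ is therefore
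\[
V+\E\bigl[2\ip{(I-Q)X'}{Z'_1}-|(I-Q)Z'_1|^2\bigr].
\]
Now $|(I-Q)Z_1'|\le|Z_1'|$ and $L_\tau((I-Q)U_x)\ge\tL_\tau(U_x)-\kappa\tau^2\tr Q$. Hence
\[
L_\tau(X')\ge(1-\kappa)L_\tau(X)+\sum_x\Pr[X=x]\,\tL_\tau(U_x),
\]
and we integrate over $\tau$.
\end{proof}

The key lemma says that $\tF$ is close to $F$ unless two copies of $X$ can be negatively correlated.

\begin{lemma}\label{lem:key}
Let $\E X=0$. Suppose that $\E\ip XY\ge-\eps$ for every coupling of $X$ with a vector $Y$ of the same law. Then $\tF(X)\ge(1-\kappa)F(X)-C\,\Xi(\eps)$.
\end{lemma}

\begin{proof}
Let $K\ge1$ and $h>0$ be constants, chosen at the end, with $1/(2h)$ an integer. Fix $\tau$, a matrix $0\preceq Q\preceq I$, and a $\tau$-test $Z$ coupled with $X$. Write $L=L_{K\tau}(X)$. We will bound $\E\ip{QX}{Z_1}$. For matrices, $\ip\cdot\cdot$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\|\cdot\|_1$ denotes the sum of the singular values.

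\emph{Passing to Brownian motion.}
Let $g'$ be an independent standard Gaussian vector, and define $g$ by $\tau g=Z_1+(\tau^2I-[Z]_1)^{1/2}g'$. Then $g$ is standard Gaussian, since $\E\exp(\ip y{Z_1}-\frac12y^\top[Z]_1y)=1$ for all $y$. Let $G(g)=\E[X\mid g]$, a bounded function of $g$, and let $B$ be a standard Brownian motion in $\R^d$. By It\^o's formula,
\[
G(B_1)=\int_0^1\sigma_t\,dB_t,
\]
where $\sigma_t$ is the Jacobian of $b\mapsto\E G(b+\sqrt{1-t}\,g')$ at $B_t$. For $t<1$ the matrix $\sigma_t$ is a continuous function of $(t,B_t)$, and it is a martingale with mean $\E[Xg^\top]$. Consequently
\begin{equation}\label{eq:corr}
\E\ip{QX}{Z_1}=\tau\E\ip{QX}g=\tau\ip Q{\E\sigma_t}.
\end{equation}

\emph{Clipping.}
Define the convex function $\psi(\sigma)=\max\{2\ip\sigma A-\|A\|^2:\|A\|_{\rm op}\le K\tau\}$. The maximizer $A(\sigma)$ is obtained by truncating the singular values of $\sigma$ at $K\tau$. So $A(\sigma)=\sigma\Gamma(\sigma)$ for a symmetric contraction $\Gamma(\sigma)$ that depends continuously on $\sigma$. We have
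\begin{align}
\psi(\sigma)&=\|A(\sigma)\|^2+2K\tau\|\sigma-A(\sigma)\|_1,\label{eq:psi1}\\
\psi(\sigma')&\ge\psi(\sigma)+2\ip{\sigma'-\sigma}{A(\sigma)}+\|A(\sigma')-A(\sigma)\|^2.\label{eq:psi2}
\end{align}
The first identity is checked on each singular value. The second follows from strong concavity of the objective for $\sigma'$, evaluated at $A(\sigma)$.

Put $A_t=A(\sigma_t)$ and $\Gamma_t=\Gamma(\sigma_t)$. The martingale $\int A_t\,dB_t$ is a $K\tau$-test for $X$ with value $\int_0^1\E\psi(\sigma_t)\,dt$, so this integral is at most $L$. Since $\E\psi(\sigma_t)$ is nonnegative and nondecreasing, it is at most $2L$ for $t\le1/2$. It therefore increases by at most $4hL$ on some window $[t_0,t_0+h]\subseteq[0,1/2]$. For $t$ in this window, \eqref{eq:psi1} and~\eqref{eq:psi2} give
\begin{equation}\label{eq:window}
\E\|A_t\|^2\le2L,\qquad\E\|\sigma_t-A_t\|_1\le\frac L{K\tau},\qquad\E\|A_t-A_{t_0}\|^2\le4hL .
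\end{equation}

\emph{A negatively correlated coupling.}
We build a pair $(B,B')$ of Brownian motions, with primes marking the quantities computed from $B'$. Outside the window the two have independent increments. Inside it, the pair is a driftless diffusion with diffusion matrix
\[
\begin{pmatrix}I&-\Gamma_t\Gamma'_t\\-\Gamma'_t\Gamma_t&I\end{pmatrix}.
\]
This matrix is positive semidefinite, bounded, and continuous in $(t,B_t,B_t')$. For such coefficients a weak solution exists~\cite[Section~6.1]{SV}. By L\'evy's characterization, both components are Brownian motions in the joint filtration.

Draw two copies $X,Y$ of $X$, conditionally independently, from the conditional laws given $g=B_1$ and $g=B_1'$. Then
\[
\eps\ge-\E\ip{G(B_1)}{G(B_1')}=\int_{t_0}^{t_0+h}\E\ip{A_t}{A_t'}\,dt .
\]
At time $t_0$ the two matrices are independent, so the integrand equals $\|\bar A\|^2$, where $\bar A=\E A_{t_0}$. By~\eqref{eq:window} it changes by at most $2\sqrt{4hL}\sqrt{2L}\le6\sqrt h\,L$ within the window. Hence
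\[
\|\bar A\|^2\le\eps/h+6\sqrt h\,L .
\]

\emph{Conclusion.}
Put $y=\tau\sqrt{\tr Q}\le\tau\sqrt d$. By~\eqref{eq:corr} at $t=t_0$, by~\eqref{eq:window}, and since $\|Q\|^2\le\tr Q$,
\[
2\E\ip{QX}{Z_1}-\kappa\tau^2\tr Q\le\frac{2L}K+2y\|\bar A\|-\kappa y^2
\le\Bigl(\frac2K+\frac{12\sqrt h}\kappa\Bigr)L+m_\tau\Bigl(\frac{2\eps}{\kappa h}\Bigr).
\]
In the last step we used $\|\bar A\|\le\sqrt{\eps/h}+(6\sqrt h\,L)^{1/2}$ and set half of $\kappa y^2$ against each of the two terms. The right side does not depend on $Z$ or $Q$, so it bounds $L_\tau(X)-\tL_\tau(X)$. Integration over $\tau$ gives
\[
F(X)-\tF(X)\le\Bigl(\frac2K+\frac{12\sqrt h}\kappa\Bigr)K^{2-q}F(X)+C\,\Xi\Bigl(\frac{2\eps}{\kappa h}\Bigr).
\]
Since $q>1$, we can choose $K$ large and then $h$ small so that the coefficient of $F(X)$ is at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amortized}]
We analyze MartingalePoint. Throughout, $o(1)$ refers to $d\to\infty$, uniformly over all rounds of all instances and over $\theta_0\le1$. Since $2/q+q/2>2$, we have $\theta d^{1-q/2}=o(1)$. Put $b=2^{q/2-1}$ and $\lambda=(1+2\kappa)3^{q/2-1}$, and define the potential
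\[
\Phi(S)=\max\bigl\{\Var X+\lambda\theta(\rad S)^{2-q}F(X):X\text{ a random point of }S\bigr\}.
\]
By~\eqref{eq:radvar} and~\eqref{eq:int}, $(\rad S)^2\le\Phi(S)\le(1+o(1))(\rad S)^2$. Let $S^-$ and $S$ be the sets of states before and after a round. It suffices to prove that, for large $d$ and some constant $c_1\in(0,1]$,
\begin{equation}\label{eq:goal}
\Phi(S^-)\ge(3/2+c_1\theta)\,\Phi(S).
\end{equation}
Indeed, the contraction rate is then at most $(3/2+c_1\theta)^{-1/2}$. We may assume that $\rad S=1$ and that $\Phi(S^-)\le(3/2+\theta)\Phi(S)$. Then $R=\rad S^-$ satisfies $R^2\le3/2+o(1)$.

\emph{Setup.}
Let $X$ attain $\Phi(S)$, and translate so that $\E X=0$. Write $v=\Var X=1-o(1)$ and $F=F(X)$. Lemma~\ref{lem:basic}(a) gives $F\ge c_0$. For each $x\in S$ choose a view $M_x\subseteq S^-$ with output $x$. Let $r_x$ be its radius, $s_x$ its score and $U_x$ a maximizer. Since $r_x\le R$, the numbers $r_x^2$, $s_x^2$ and $\Var U_x$ differ by $o(1)$. Choose common points $p_{xy}=p_{yx}\in M_x\cap M_y$. Lemma~\ref{lem:score} gives $|p_{xy}-x|\le s_x$, and hence $|x-y|\le s_x+s_y$. Define the \emph{slack}
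\[
\eps=2\E s_X^2-v .
\]
For every coupling of $X$ with a copy $Y$,
\[
2v-2\E\ip XY\le\E(s_X+s_Y)^2\le2v+2\eps .
\]
So Lemma~\ref{lem:key} applies with this $\eps$. From now on $Y$ is independent of $X$. The middle term is then $2v+2\eps-2\Var s_X$, which shows $\Var s_X\le\eps$.

Let $X'$ be the random point of $S^-$ defined as in Lemma~\ref{lem:super}, and write $\E_x$ for the average over the law of $X$. Then
\[
R^2\ge\Var X'=v+\E_x\Var U_x=\tfrac32v+\tfrac12\eps-o(1).
\]
Hence $\eps=o(1)$, $R^2=3/2+o(1)$ and $\E s_X=2^{-1/2}+o(1)$. Call $x$ \emph{typical} if $|r_x^{2-q}-b|\le\kappa b$. By Chebyshev's inequality, $X$ fails to be typical with probability at most $C\eps$.

\emph{The potential of $S^-$.}
For large $d$ we have $\lambda R^{2-q}\ge(1+\kappa)b$. Lemma~\ref{lem:super} therefore gives
\[
\Phi(S^-)\ge v+\E_x\bigl[\Var U_x+(1+\kappa)b\theta\tF(U_x)\bigr]+(1-\kappa)b\theta F .
\]
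The bracket is at least $s_x^2$ for typical $x$, and at least $s_x^2-o(1)$ for all $x$. Its mean is thus at least $(v+\eps)/2-o(1)\eps$. For large $d$ we obtain
\begin{equation}\label{eq:pot}
\Phi(S^-)\ge\tfrac32v+(1-\kappa)\bigl(\eps/2+b\theta F\bigr).
\end{equation}

\emph{A lower bound on the slack.}
Write $p_{xy}=(x+y)/2+e_{xy}$. Since $e_{xy}$ is symmetric in $x$ and $y$ while $y-x$ is antisymmetric, $\E|p_{XY}-X|^2=v/2+\E|e_{XY}|^2$. Apply Lemma~\ref{lem:score} to $P=p_{xY}$ and average over $x$:
\begin{equation}\label{eq:slack}
\eps/2\ge\E|e_{XY}|^2+\theta\,\E_x\bigl[r_x^{2-q}\tF(p_{xY})\bigr].
\end{equation}
In particular $\E|e_{XY}|^2\le\eps/2$. The vector $p_{xY}$ is a translate of $Y/2+e_{xY}$, so Lemmas~\ref{lem:basic}(b) and~\ref{lem:key} give
\[
\tF(p_{xY})\ge(1-3\kappa)2^{-q}F-C\,\Xi(\eps)-C\,\Xi(\E|e_{xY}|^2).
\]
Insert this into~\eqref{eq:slack} for typical $x$, and use $\tF\ge0$ for the other $x$. Typical points have probability at least $1-\kappa$, and $\Xi$ is concave. Hence
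\[
\eps/2\ge\theta\bigl[(1-5\kappa)2^{-q}bF-C\,\Xi(\eps)\bigr].
\]
If $\eps\le2\theta F$, then $\Xi(\eps)\le(2\theta_0F)^{q/2}$. Since $F\ge c_0$ and $q<2$, we can fix $\theta_0$ so small that $C(2\theta_0F)^{q/2}\le\kappa2^{-q}bF$. Then
\[
\eps/2\ge(1-6\kappa)2^{-q}b\theta F .
\]
The same bound holds trivially if $\eps>2\theta F$.

\emph{Comparison.}
Combining this with~\eqref{eq:pot} gives
\[
\Phi(S^-)\ge\tfrac32v+(1-7\kappa)(1+2^{-q})b\theta F,
\qquad\text{whereas}\qquad
\tfrac32\Phi(S)=\tfrac32v+(1+2\kappa)(3/2)^{q/2}b\theta F .
\]
Now~\eqref{eq:goal} follows from~\eqref{eq:kappa}, $F\ge c_0$ and $\Phi(S)\le2$.
\end{proof}

\section{Lower Bound on Contraction in Non-Split Networks}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there are $d_0$ and $n_0$ with the following property. For all $d\ge d_0$ and $n\ge n_0$, there are inputs in $\R^d$ for $n$ nodes and a sequence of non-split graphs on which every rule has contraction rate at least $\sqrt{2/3}-\eps$. Consequently, $\lim_{d\to\infty}\rho^*(d)=\sqrt{2/3}$.
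\end{theorem}

We build the execution backward in time. Slow rounds can be prepended as long as unused dimensions are available. To close the construction into a cycle, the nodes carry a small copy of the initial configuration through the slow rounds. That configuration is known only at the end of the construction, so until then we represent its points by a placeholder vector.

\subsection{From cycles of configurations to executions}

A finite set $V$ is \emph{pinned at $x$} if some group of isometries of an affine space containing $V$ preserves $V$ and has $x$ as its only fixed point. In that case $x$ is the average of $V$, and the group can be restricted to the affine hull of $V$. In any ambient space, these isometries and the reflection in the affine hull together fix only $x$. As observed in~\cite{AMS}, every rule must then map $V$ to $x$. This remains true if each point of $V$ is received exactly twice.

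For finite nonempty sets, write $S\Rightarrow S'$ if there are pairwise intersecting sets $V_x\subseteq S$, one for each $x\in S'$, with $V_x$ pinned at $x$.

\begin{lemma}\label{lem:cycle}
Suppose that $S_0\Rightarrow S_1\Rightarrow\dots\Rightarrow S_P=\lambda S_0$, where $0<\lambda<1$ and $0\notin S_0$. Then for all large $n$ there is an instance with $n$ nodes on which every rule has contraction rate at least $\lambda^{1/P}$.
\end{lemma}

\begin{proof}
Form a directed graph on the pairs $(i,x)$ with $x\in S_i$, identifying $(P,\lambda x)$ with $(0,x)$. Draw an arc from $(i-1,y)$ to $(i,x)$ whenever $y\in V_x$. Choose a strongly connected component that no arc enters from outside. Every vertex has an incoming arc, so some closed walk of positive length visits the whole component. Its length is a multiple of $P$.

Place two nodes at each position of the walk with $i=0$, and put any further nodes at one of these positions. In each round every node advances one position, and the scale is multiplied by $\lambda$ after every $P$ rounds. At every time, each point of the component with the current index $i$ is occupied by at least two nodes. Name one of them the leader of that point.

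A node that is to move to $x$ is currently at a point of $V_x$, and all points of $V_x$ are occupied. Let it hear exactly two nodes at each point of $V_x$, chosen to include all the leaders and the node itself. Every rule then sends it to $x$. Any two nodes hear a common leader, so the graph is non-split.

The initial states are not all equal. Otherwise they would never change, contradicting $\lambda x\ne x$ for $x\in S_0$. The radius is thus positive and is multiplied by $\lambda$ every $P$ rounds.
\end{proof}

\subsection{Templates}

Fix $0<\eta\le1/100$, and put $m=\lceil10/\eta\rceil$ and $k=m^2+4$. Let $E_1,\dots,E_k$ be mutually orthogonal infinite-dimensional inner product spaces, called \emph{blocks}. Only finitely many dimensions will be used. Let the placeholder $\omega$ be a unit vector orthogonal to all blocks. For $J\subseteq\{1,\dots,k\}$, let $E_J$ be the sum of the blocks in $J$, and let $H_J$ be the sum of the other blocks.

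A \emph{template with load $\delta>0$} is a finite set of labelled points. The label of a point $x$ is a set $J(x)$ of two block indices. The point has the form $a(x)$ or $a(x)+\delta\omega$, where $a(x)\in H_{J(x)}$ is its \emph{active part}. The same point may occur with several labels.

A \emph{backward step} assigns to each labelled point $x$ a finite view $V_x\subseteq H_{J(x)}\oplus\R\omega$ pinned at $x$. Any two views, including a view and itself, must share a point orthogonal to $\omega$. The points of all views, with those of $V_x$ labelled $J(x)$, must again form a template.

For a finite set $W$ of unit vectors and a template $\mathcal T$, let $\mathcal T[W]$ be the set of all points obtained from some $x\in\mathcal T$ and some $w\in W\cap E_{J(x)}$ by substituting $w$ for $\omega$.

\begin{lemma}\label{lem:subst}
If a backward step turns $\mathcal T$ into $\mathcal T^-$ and $\mathcal T[W]\ne\emptyset$, then $\mathcal T^-[W]\Rightarrow\mathcal T[W]$.
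\end{lemma}

\begin{proof}
Substituting a unit vector $w\in E_J$ for $\omega$ is an isometry on $H_J\oplus\R\omega$, so it preserves pinned sets. Shared points orthogonal to $\omega$ are unaffected by any substitution.
\end{proof}

We call vectors or subspaces \emph{fresh} if, within each block, they are orthogonal to everything chosen before. A vector is \emph{spread} over a set of blocks if it has components of equal length in these blocks and no other components. Taking diagonals gives fresh subspaces of any finite dimension in which every vector is spread over a prescribed set of blocks.

We make views symmetric as follows. Let $x\in H_J\oplus\R\omega$, let $A\subseteq H_J\oplus\R\omega$ be finite, and let $\ell\ge2$. Take unit vectors $\xi_0,\dots,\xi_\ell$ that form a regular simplex centered at $0$ in $\R^\ell$, and let $N$ be the span of $A$. Embed $N\otimes\R^\ell$ isometrically so that $u\otimes\xi_0$ goes to $u$, and $N\otimes\xi_0^\perp$ goes to a fresh subspace spread over the blocks outside $J$. The \emph{$\ell$-completion of $A$ about $x$} is
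\[
x+\{u\otimes\xi_i:u\in A,\ 0\le i\le\ell\}.
\]
Permuting the $\xi_i$ shows that it is pinned at $x$. Its points are $x+u$ and $x-u/\ell+\Psi_iu$ for $1\le i\le\ell$. Here $\Psi_i$ is a linear map into the fresh subspace that multiplies lengths by $\sqrt{1-1/\ell^2}$.

\subsection{Many slow rounds}

Put $g=\sqrt{3/2}\,(1+6\eta)$, so that $1.2<g<1.3$. Let $\mathcal T_0$ consist of the point $\eta\omega$ with every possible label.

\begin{lemma}\label{lem:slow}
There is a sequence of backward steps from $\mathcal T_0$ to templates $\mathcal T_1,\mathcal T_2,\dots$ such that, for each $T$ and $D=g^T$:
\begin{enumerate}
\item[(i)] the active parts in $\mathcal T_T$ have diameter at most $D$;
\item[(ii)] each of their block components has length at most $\eta D$;
\item[(iii)] the load $\delta_T$ lies in $[\eta D/4,\eta D]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims hold for $T=0$. Assume them for $T$. For labelled points $x,y$, let $p_{xy}$ be $(a(x)+a(y))/2$ with the blocks in $J(x)\cup J(y)$ set to zero. Deleting these at most four blocks moves the point by at most $2\eta D$. We define the views in one of two ways.
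\begin{itemize}
\item If $\delta_T>\eta D/2$, let $V_x$ be the $m$-completion of $\{p_{xy}-x\}_y$ about $x$. The new load is $(1+1/m)\delta_T$.
\item Otherwise take the $m$-completion of $\{p_{xy}-a(x)\}_y$ about $a(x)$. If $x=a(x)$, this is $V_x$. If not, $V_x$ is its Minkowski sum with $\{0,2\delta_T\omega\}$. The new load is $2\delta_T$.
\end{itemize}
In both cases $V_x$ is pinned at $x$, we have $p_{xy}\in V_x\cap V_y$, and (iii) is preserved.

All vectors that were completed have length at most $r=(1/2+3\eta)D$. A new active part is either some $p_{xy}$, or a point within $r/m$ of $a(x)$ plus a fresh vector of length at most $r$. Its block components therefore have length at most $\eta D+r/m+r/\sqrt{k-2}\le1.2\,\eta D$. This gives (ii).

Two points of the same view are at most $2r\le gD$ apart. For points of different views, the fresh parts are orthogonal to each other and to the old parts. Each old part is within $2\eta D$ of the convex hull of the previous active parts. The squared distance between the new active parts is thus at most $(1+4\eta)^2D^2+2r^2\le g^2D^2$. This gives (i).
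\end{proof}

\subsection{Closing the cycle}

\begin{lemma}\label{lem:close}
There is a constant $C_\eta$, independent of $T$, such that three backward steps turn $\mathcal T_T$ into a template of load $\delta=C_\eta\delta_T$ in which every point is $\delta\omega$ or $\delta w$ for a unit vector $w$ supported on at most two blocks.
\end{lemma}

\begin{proof}
We rescale freely and track the factor by which each step multiplies the load. First rescale $\mathcal T_T$ by $g^{-T}$. Its points then have length at most $\sqrt k$, and its load lies in $[\eta/4,\eta]$.

\emph{Step 1: separating the directions.}
Put $\Lambda=1000\sqrt k$. For every unordered pair $\{x,y\}$ of labelled points, with $x=y$ allowed, choose a fresh vector $z_{xy}$ of length $\Lambda$ that is spread over the blocks outside $J(x)\cup J(y)$. Let $V_x$ be the $2$-completion of $\{z_{xy}-x\}_y$ about $x$. This is a backward step, and it multiplies the load by $3/2$.

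Each new point is within $\sqrt{3k}$ of a \emph{leading term} $z_{xy}$ or $-z_{xy}/2+\Psi_iz_{xy}$. Leading terms have length $\Lambda$ and block components of length at most $\Lambda/m\le\Lambda/1000$. The cosine of the angle between two different leading terms is $-1/2$, $1/4$ or $0$.

Now let $x,y$ be two distinct points of the new template, and project them to $H_{J(x)\cup J(y)}$. The projections are within $\Lambda/100$ of the leading terms. The matrix with these two columns therefore has smallest singular value at least $\Lambda/2$.

Rescale so that the load is $1/2$. The scaling factor is bounded above and below in terms of $\eta$. For every unordered pair of labelled points we can now find $p_{xy}\in H_{J(x)\cup J(y)}$ with
\begin{equation}\label{eq:sphere}
\ip{p_{xy}}x=|x|^2,\qquad\ip{p_{xy}}y=|y|^2,
\end{equation}
and with length bounded in terms of $\eta$ alone. If $x$ and $y$ coincide as points, there is only one equation. By adding fresh vectors in the allowed blocks we arrange that $|p_{xy}|^2=K$ for all pairs, where $K>k$ is an integer depending only on $\eta$.

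\emph{Step 2: equalizing the lengths.}
For each $j\le9$ choose three fresh orthonormal vectors $c_{j1},c_{j2},c_{j3}\in E_j$, called \emph{markers}. Let $\Theta_j$ be the set of the four sums $\pm c_{j1}\pm c_{j2}\pm c_{j3}$ with an even number of minus signs. For each unordered pair choose a set $I_{xy}$ of five indices in $\{1,\dots,9\}\setminus(J(x)\cup J(y))$, and put
\[
V_x=\bigcup_y\Bigl(\{p_{xy},\,2x-p_{xy}\}+\sum_{j\in I_{xy}}\Theta_j\Bigr).
\]
This set is preserved by the even sign changes in each marker triple. It is also preserved by the map that fixes the marker coordinates and reflects all other coordinates through $x$. Hence it is pinned at $x$. The views $V_x$ and $V_y$ share the points built from $p_{xy}$. So this is a backward step, and it doubles the load to $1$.

By~\eqref{eq:sphere}, $|2x-p_{xy}|^2=K$. Every new point is therefore an orthogonal sum of $15$ signed markers and either a vector $u$ with $|u|^2=K$, or $\omega$ and a vector $u$ with $|u|^2=K-1$. In both cases $u$ lies in the blocks outside the label.

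\emph{Step 3: splitting into unit vectors.}
We claim that $u$ is a sum of $|u|^2$ orthonormal vectors, orthogonal to the markers, each supported on at most two of the blocks in which $u$ is nonzero.

Regard the squared lengths of the block components of $u$ as masses. Their total is an integer, and it is at least the number of positive masses. If the smallest positive mass exceeds $1$, remove one unit from it. Otherwise remove it entirely, and make up the rest of one unit from the largest mass, which is at least $1$. In both cases the total remains at least the number of positive masses. Repeating this divides the masses into units that each involve at most two blocks. Using fresh directions within a block, we can write its component as an orthogonal sum of pieces with any prescribed squared lengths of the right total. Adding the pieces that belong to each unit proves the claim.

Each point is thus a sum $x=w_1+\dots+w_{K+15}$ of orthonormal vectors in $H_{J(x)}\oplus\R\omega$. Each $w_i$ is $\omega$ or is supported on at most two blocks. Let $V_x=\{(K+15)w_i\}_i$. This is a regular simplex, and it is pinned at $x$. Any two five-element subsets of $\{1,\dots,9\}$ share an index $j$, and any two elements of $\Theta_j$ agree in some sign. Hence any two views share a multiple of a marker. This is the third backward step, and the lemma holds with $C_\eta=3(K+15)$.
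\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal T_{T+1},\mathcal T_{T+2},\mathcal T_{T+3}$ be the templates from Lemma~\ref{lem:close}, at the original scale. Let $W$ be the finite set of unit vectors $w\ne\omega$ for which $\delta w$ occurs in $\mathcal T_{T+3}$. Then $\mathcal T_{T+3}[W]\subseteq\delta W$. Every $w\in W$ lies in some $E_J$ with $|J|=2$, so $\mathcal T_0[W]=\eta W$. By Lemma~\ref{lem:subst},
\[
\delta W\Rightarrow\mathcal T_{T+2}[W]\Rightarrow\dots\Rightarrow\mathcal T_1[W]\Rightarrow\eta W .
\]
These sets span a space of some finite dimension $d_0$, and $1<\delta/\eta\le C_\eta g^T$. For all $d\ge d_0$ and all large $n$, Lemma~\ref{lem:cycle} gives an instance with contraction rate at least $(C_\eta g^T)^{-1/(T+3)}$. As $T\to\infty$ this tends to $\sqrt{2/3}/(1+6\eta)$. Choose first $\eta$ small and then $T$ large. The limit of $\rho^*(d)$ follows together with Theorem~\ref{thm:explicit}.
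\end{proof}

\section{Conclusion}

For deterministic, memoryless, anonymous, coordinate-free algorithms in finite non-split networks, we have shown that
\[
\sqrt{2/3}-o(1)\le\rho^*(d)\le\sqrt{2/3}-\Omega(d^{-0.34})\qquad(d\to\infty),
\]
and we have improved the explicit upper bound for every $d\ge2$. In particular, no analysis of BallMidpoint, or of any other rule, can give a dimension-free rate below $\sqrt{2/3}$.

Three questions remain open. Our lower bound needs very large $d$ and $n$, so it does not determine the order of $\sqrt{2/3}-\rho^*(d)$. We do not know whether an efficiently computable rule achieves the bound of Theorem~\ref{thm:amortized}. Finally, in the plane, the lower bound $1/\sqrt3$ of~\cite{AMS} and Theorem~\ref{thm:explicit} leave the interval $0.577<\rho^*(2)<0.593$.

\begin{thebibliography}{99}
\bibitem{AMS} Z.~B. Aab, D.~Melnyk, S.~Schmid. New contraction bounds for multidimensional asymptotic consensus in dynamic networks. arXiv:2610.11805, 2026.
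\bibitem{BKLLS} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, M.~Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.
\bibitem{CFN15} B.~Charron-Bost, M.~F\"ugger, T.~Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. ICALP 2015.
\bibitem{CFN16} B.~Charron-Bost, M.~F\"ugger, T.~Nowak. Multidimensional asymptotic consensus in dynamic networks. arXiv:1611.02496, 2016.
\bibitem{DLPSW} D.~Dolev, N.~Lynch, S.~Pinter, E.~Stark, W.~Weihl. Reaching approximate agreement in the presence of faults. J.~ACM 33, 1986.
\bibitem{Eld} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom. Funct. Anal. 28, 2018.
\bibitem{FN} M.~F\"ugger, T.~Nowak. Fast multidimensional asymptotic and approximate consensus. DISC 2018.
\bibitem{FNS} M.~F\"ugger, T.~Nowak, M.~Schwarz. Tight bounds for asymptotic and approximate consensus. J.~ACM 68, 2021.
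\bibitem{Mel} D.~Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490, 2026.
\bibitem{MHVG} H.~Mendes, M.~Herlihy, N.~Vaidya, V.~Garg. Multidimensional agreement in Byzantine systems. Distrib. Comput. 28, 2015.
\bibitem{MS} T.~Milentijevi\'c, S.~Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.
\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{SV} D.~W. Stroock, S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\end{thebibliography}

\end{document}
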